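# NOISE BENEFITS IN THE CONVERGENCE RATE OF EXPECTATION-MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## Preface

Can a user make the Expectation-Maximization (EM) algorithm converge faster just by corrupting the data before the first iteration? This paper shows that the answer is yes for Gaussian mixtures. It also finds how large the speed-up can be.

Chapter 1 previews the theorems. Chapter 2 recasts the EM rate as an interpolation problem. Chapter 3 constructs mixtures with large noise benefits. Chapter 4 proves that no mixture does much better. Chapter 5 lists what remains open.

## Abstract

Independent Gaussian noise increases the overlap in a Gaussian mixture. We show that it can nonetheless reduce the largest fraction of missing information and so improve the local large-sample convergence rate of EM. Suppose that EM estimates the means of a $d$-dimensional mixture with known weights and a common spherical covariance. Among problems whose noiseless time constant is at most $\tau$, the largest speed-up is $(\ln\tau)^{2d-2+o(1)}$. It is bounded on the line, where its supremum is at least $4$. It is unbounded already for equal-weight mixtures in the plane. The same noise strictly slows EM whenever EM also estimates the weights.

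# Chapter 1. Preview of Results

Osoba's dissertation [10] studies noise injection into the data of an EM algorithm. Its Noisy EM (NEM) algorithm screens the noise through a positivity condition and then cools it. The dissertation calls unscreened noise *blind*. It finds a blind-noise benefit for mixtures only in small samples. It also recalls that the fraction of missing information sets the EM rate. This raises a question that we have not found in the literature. Can noise lower that fraction?

We add blind Gaussian noise once. This raises each component variance from $t_0$ to $t_1=Rt_0$. We then run ordinary EM on the noisy model. The slowest error component shrinks by the factor $1-1/\tau(t)$ per iteration at variance $t$. So the *time constant* $\tau(t)$ measures the number of iterations per digit of accuracy. The *speed-up* is
$$S=\tau(t_0)/\tau(t_1).$$

## 1.1 The Size of the Noise Benefit

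Let EM estimate only the means. Let $S_d(\tau_0)$ be the supremum of $S$ over all noise levels and all mixtures in $\mathbb R^d$ with $\tau(t_0)\le\tau_0$. The number of components and their weights are arbitrary. Theorems 3.1 and 4.1 give the main result.

**Theorem [Dimension Law for Blind Noise]:** *There are constants $c_d,C_d>0$ such that for all large $\tau_0$*
$$c_d\left(\frac{\ln\tau_0}{\ln\ln\tau_0}\right)^{2d-2}\le S_d(\tau_0)\le C_d(\ln\tau_0)^{2d-2}.$$
*Equal-weight mixtures attain the lower bound.*

Theorems 2.2 and 3.1 give the exact answer at a fixed noise level.

**Theorem [Sharp Ceiling]:** *Every mixture has $S<R$. The supremum of $S$ equals $R$ for every $R>1$ if $d\ge2$. It equals $R$ for $1<R<4$ if $d=1$.*

The NEM theorem does not cover these benefits. The expectation in its positivity condition equals $-d(R-1)/2<0$ for blind noise at the true parameters.

## 1.2 Models with No Noise Benefit

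Theorem 2.3 shows that the benefit needs known weights.

**Theorem [No Benefit with Estimated Weights]:** *Suppose that EM estimates the weights and means, with or without the covariance matrices. Then $\tau(t_1)-1\ge R\,(\tau(t_0)-1)>0$.*

# Chapter 2. Missing Information in Noisy Mixtures

This chapter reviews earlier work and defines the time constant. It then derives the formula on which all later proofs rest.

## 2.1 A Brief History

Dempster, Laird, and Rubin [4] expressed the local EM rate through Fisher information. Ma, Xu, and Jordan [7] proved that the contraction factor for Gaussian mixtures tends to zero with the overlap. Dwivedi et al. [5] proved sublinear convergence for coinciding components. These two extremes suggest that noise should slow EM. Osoba and Kosko [11] report just that for cooled blind noise.

Fessler and Hero [6] and Meng and van Dyk [8] speed up EM by making the complete data less informative. Our benefit has the same source. But they leave the observed data intact. Annealing and anti-annealing methods [15], [9] temper the E-step. Serov, Balanov, and Bendory [13] study the bias from changing the variance of the model alone. Smoothing both the data and the model is a known way to keep consistency [12]. Fixed and free weights also differ in their global convergence [17], [1]. None of these results shows a rate benefit from blind noise or bounds its size.

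## 2.2 Formulation

Fix $K\ge2$ distinct means $\mu_j\in\mathbb R^d$ and positive weights $\alpha_j$. Let $\varphi_t$ be the $\mathcal N(0,tI)$ density. The observation $Y$ has density $p_t(y)=\sum_j\alpha_j\varphi_t(y-\mu_j)$. The latent variable $Z$ is its component label.

> **Algorithm 2.1: EM with one blind noise injection**
>
> **N-Step (once):** Add independent $\mathcal N(0,(t_1-t_0)I)$ noise to each sample $y_i$.
>
> **E-Step:** $\beta_{ij}\leftarrow \alpha_j\varphi_{t_1}(y_i-\hat\mu_j)\big/\sum_k\alpha_k\varphi_{t_1}(y_i-\hat\mu_k)$.
>
> **M-Step:** $\hat\mu_j\leftarrow\sum_i\beta_{ij}y_i\big/\sum_i\beta_{ij}$. Return to the E-Step.

The population EM map replaces sample averages with expectations. The true parameters are a fixed point of this map at every noise level. Its Jacobian there is $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c$ and $\mathcal I_o$ are the complete and observed Fisher information matrices [4]. Define
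$$\tau(t)=1/\lambda_{\min}(\mathcal I_c^{-1}\mathcal I_o).$$
Then $1\le\tau<\infty$. Finiteness holds because polynomial multiples of Gaussians with distinct means are linearly independent.

The sample EM map and its Jacobian converge locally uniformly with probability one as the sample size grows. So the sample map has a nearby fixed point whose rate tends to $1-1/\tau$.

We label each estimation problem by a set $\mathcal K$ of degrees:

- $\mathcal K=\{1\}$: EM estimates the means. This is the default.
- $\mathcal K=\{0,1\}$: EM estimates the weights and means.
- $\mathcal K=\{0,1,2\}$: EM also estimates each covariance matrix.

## 2.3 The Interpolation Formula

Let $F$ be an entire function on $\mathbb C^d$ and let $x\in\mathbb R^d$. The Bargmann norm [2] of $F$ at $x$ is
$$\|F\|_{x,t}^2=\sum_\beta\frac{t^{|\beta|}}{\beta!}|\partial^\beta F(x)|^2=\frac1{(\pi t)^{d}}\int_{\mathbb C^d}|F(x+w)|^2e^{-|w|^2/t}\,dw.\tag{2.1}$$
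The Cauchy–Schwarz inequality gives $|F(x+w)|\le e^{|w|^2/2t}\|F\|_{x,t}$. Cauchy's estimate on discs of radius $\sqrt t$ then gives
$$\sqrt t\,|\nabla F(x+w)|\le e^{(|w|+\sqrt t)^2/2t}\|F\|_{x,t}\le e^{1+|w|^2/t}\|F\|_{x,t}.\tag{2.2}$$
Average over the means and collect powers of $t$:
$$\|F\|_t^2=\sum_j\alpha_j\|F\|_{\mu_j,t}^2=\sum_{k\ge0}t^kE_k(F).$$
The coefficient $E_k(F)$ involves only derivatives of order $k$. It does not depend on $t$. Write $\|v\|^2=\sum_j\alpha_j|v_j|^2$ for vectors $v_1,\dots,v_K\in\mathbb R^d$.

**Theorem 2.1 [Interpolation Formula]:**
$$\tau(t)=\max\ \min_F\ \frac{\|F\|_t^2}{\sum_{k\in\mathcal K}t^kE_k(F)}.$$
*The maximum runs over all nonzero real assignments of the derivatives with orders in $\mathcal K$ at the means. The minimum runs over entire functions with those derivatives. Thus for the means alone*
$$t\,\tau(t)=\max_{\|v\|=1}\ \min\{\|F\|_t^2:\nabla F(\mu_j)=v_j\text{ for all }j\}.\tag{2.3}$$

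*Proof.* Let $\mathcal U$ consist of the functions $u(j,y)$ that for each $j$ combine Hermite polynomials of $\varphi_t(\cdot-\mu_j)$ with degrees in $\mathcal K$. Give $\mathcal U$ the $L^2$ norm of $(Z,Y)$. The complete-data scores are the zero-mean elements of $\mathcal U$. The corresponding observed scores are $\mathbb E[u|Y]$. Conditioning fixes constants and preserves zero means. So
$$1/\tau=\min_{u\in\mathcal U}\|\mathbb E[u|Y]\|^2/\|u\|^2.$$
Let $A:L^2(p_t)\to\mathcal U$ project a statistic $T(Y)$ onto $\mathcal U$. Its adjoint is $A^*u=\mathbb E[u|Y]$. Hence
$$\tau=\|(AA^*)^{-1}\|=\max_u\min_{AT=u}\|T\|^2/\|u\|^2.$$

Put $F=T*\varphi_t$. The Hermite coefficients of $T$ in component $j$ are $t^{|\beta|/2}\partial^\beta F(\mu_j)/\sqrt{\beta!}$. So $\|T\|=\|F\|_t$, and $AT$ records the stated derivatives. Conversely let $F$ be entire with $\|F\|_t<\infty$. These coefficients define for each $j$ a function $T_j$ with $T_j*\varphi_t=F$. The $T_j$ agree by uniqueness of the Laplace transform. ∎

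We can take a minimizer to be real on $\mathbb R^d$ by averaging $F(z)$ with $\overline{F(\bar z)}$.

## 2.4 Two Monotonicity Theorems

**Theorem 2.2 [Ceiling on the Speed-up]:** *Let $\mathcal K=\{1\}$. Then $t\tau(t)$ strictly increases. So $S<R$.*

*Proof.* Every interpolant in (2.3) obeys $\|F\|_{t_1}^2\ge\|F\|_{t_0}^2+t_1-t_0$. ∎

This is the data-processing inequality for Fisher information. The number $t\tau(t)$ is the largest Cramér–Rao variance of a functional $\sum_j\alpha_jv_j\cdot\mu_j$ with $\|v\|=1$. So $S$ approaches $R$ exactly when the noise barely changes this worst-case variance.

**Theorem 2.3 [No Benefit with Estimated Weights]:** *Let $\mathcal K=\{0,\dots,p\}$ with $p=1$ or $2$. Then $(\tau(t)-1)/t$ is positive and nondecreasing.*

*Proof.* Theorem 2.1 gives
$$\frac{\tau(t)-1}{t}=\max\min_F\frac{\sum_{k>p}t^{k-p-1}E_k(F)}{\sum_{k\le p}t^{k-p}E_k(F)}.$$
The constraints do not involve $t$. The numerator is nondecreasing in $t$ and the denominator is nonincreasing. For positivity assign zero data at $\mu_1$ and nonzero data at $\mu_2$. An interpolant with zero numerator would have a zero Taylor series at $\mu_1$. That is impossible. ∎

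## 2.5 Conclusion

Divide (2.3) by $t$. The only term that falls with noise is $E_0(F)/t$. So a benefit requires that the gradients of $F$ at the means force large values of $F$ there.

# Chapter 3. Blind Noise Benefits in Chains of Gaussians

This chapter constructs mixtures that approach the ceiling. Write points of $\mathbb R^d$ as $(x,y)$ with $y\in\mathbb R^{d-1}$. A *chain* has equal weights and means on the graph $\gamma(x)=(x,y(x))$ of a real entire function:
$$\mu_j=\gamma(x_j),\qquad x_j=(j-\tfrac12)h,\qquad L=Kh.$$

## 3.1 Intuition

This section is heuristic. Slide the means of a straight chain by a slowly varying amount. The data reveal this motion through a weak compression and through faint ripples of wavelength $h$. The compression carries an information fraction near $\pi^2t/L^2$. This fraction *grows* with noise. The ripples carry roughly $e^{-4\pi^2t/h^2}$.

An alternating displacement carries roughly $e^{-\pi^2t/h^2}$. So noise helps after it erases the ripples and before it hides the alternating displacement. The two exponents differ by a factor of $4$.

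A small transverse wiggle converts an alternating displacement into a signal of low spatial frequency. Such a signal survives much more noise. This widens the window in higher dimensions.

## 3.2 The Blind Noise Benefit Theorem

**Theorem 3.1 [Blind Noise Benefit]:** *There is a sequence of chains with*
$$\tau(t)=(1+o(1))\frac{L^2}{\pi^2t}\qquad\text{uniformly for }1\le t\le R$$
*in each of these cases:*

*(a) $d=1$ and $R\in(1,4)$ is fixed.*

*(b) $d\ge2$, $R=n^{2d-2}/b$, and $\ln L\sim\frac54bn\ln n$ as the integer $n\to\infty$. Here $b$ depends only on $d$.*

Case (b) gives the lower bound in the Dimension Law. Just take the largest $n$ with $3bn\ln n\le\ln\tau_0$.

The proof needs a lower bound on the noiseless time constant. We derive it from the classical contour formula for the midpoint rule [14].

**Lemma 3.1 [Slow Sliding]:** *Consider chains with $h\to0$ and numbers $\eta\in[\pi/h,2\pi/h]$. Suppose that $y'\to0$ uniformly on the strip $|\operatorname{Im}z|\le\eta$. Suppose for a fixed $\epsilon\in(0,1)$ that*
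$$\epsilon\eta^2\le\ln L\le2\pi\eta/h-(\tfrac12+\epsilon)\eta^2.$$
*Then $\tau(1)\ge(1-o(1))L^2/\pi^2$.*

*Proof.* Let $\psi(z)=\sin(\pi z/L)$ and $v_j=\psi(x_j)e_1$. Then $\|v\|^2=1/2$. Take any interpolant $F$ with finite norm and put $f=F\circ\gamma$. Then $f'(x_j)=\psi(x_j)$. So $h\sum_jf'(x_j)\psi(x_j)=L/2$.

Let $\Gamma_\pm$ be the polygonal path through $0$, $\pm\mathrm i\eta$, $L\pm\mathrm i\eta$, and $L$. The residue theorem gives
$$\int_0^Lf'\psi\,dx-\frac L2=\sum_\pm\int_{\Gamma_\pm}\frac{f'(z)\psi(z)}{1+e^{\mp2\pi\mathrm iz/h}}\,dz.$$
Put $s=|\operatorname{Im}z|$ and let $x_j$ be the node nearest to $z$. The denominator has modulus at least $\frac12e^{2\pi s/h}$. The first inequality in (2.2) gives $|f'(z)|\le C_\epsilon e^{(1+\epsilon)s^2/2}\|F\|_{\mu_j,1}$.

We have $h\sum_j\|F\|_{\mu_j,1}\le L\|F\|_1$. So the horizontal sides contribute $O(e^{-\epsilon\eta^2/2})\|F\|_1$. On the vertical sides $(1+\epsilon)s^2/2\le2\pi s/h$ and $|\psi|=O(\eta/L)$. Also $\|F\|_{\mu_j,1}\le\sqrt K\|F\|_1$. So they contribute $O(\eta^2\sqrt K/L)\|F\|_1$. Both contributions are $o(\|F\|_1)$.

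The pointwise bound after (2.1) gives $\int_0^L|f|^2\le(1+o(1))L\|F\|_1^2$. Integration by parts yields
$$\Big|\int_0^Lf'\psi\Big|=\Big|\int_0^Lf\psi'\Big|\le\Big(\frac\pi{\sqrt2}+o(1)\Big)\|F\|_1.$$
Thus $\|F\|_1^2/\|v\|^2\ge(1-o(1))L^2/\pi^2$. ∎

*Proof of Theorem 3.1.* The function $t\tau(t)$ increases. So it suffices to check the hypotheses of Lemma 3.1 and to prove $R\tau(R)\le(1+o(1))L^2/\pi^2$.

**Values along the curve.** The sampling theorem states that $u\mapsto(\sqrt h\,u(x_j))_{j\in\mathbb Z}$ is unitary from the $L^2$ functions with spectrum in $[-\pi/h,\pi/h]$ onto $\ell^2$. Regard such a $u$ as a function of the first coordinate. If its spectrum lies in $[-\omega,\omega]$ then applying the theorem to each derivative gives
$$\|u\|_t^2\le e^{t\omega^2}\|u\|_{L^2}^2/L.\tag{3.1}$$

Fix $v$ with $\|v\|=1$. Let $g$ be the band-limited function with $g(x_j)=v_j\cdot\gamma'(x_j)$ for $1\le j\le K$ and with all other samples zero. Then $\|g\|_{L^2}^2\le(1+o(1))L$. Let $f$ be the primitive of $g$ with mean zero on $[0,L]$.

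Wirtinger's inequality gives $\|f\|_{L^2[0,L]}\le(L/\pi)\|g\|_{L^2}$. Replacing $f$ by $f(x_j)$ on each grid cell changes this norm by at most $h\|g\|_{L^2}$. So every $F$ with $F\circ\gamma=f$ has
$$E_0(F)\le(1+o(1))L^2/\pi^2.$$
Put $[F]^2=\sum_{k\ge1}R^kE_k(F)$. It remains to find such an $F$ with $\nabla F(\mu_j)=v_j$ and $[F]=o(L)$ uniformly in $v$. Note that $[u]^2\le R\|u'\|_R^2$ for functions of $x$ alone.

**Case (a).** Take $\eta=2\pi/h\to\infty$. Choose $K$ so that $\ln L=(R+4)\eta^2/16+o(1)$. Lemma 3.1 applies because $R<4$. Take $F=f$. Then (3.1) gives $[F]^2=O(e^{R\eta^2/4})=o(L^2)$.

**Case (b): the curve.** Take $\eta^2=bn\ln n$ and $h=\pi/\eta$. Choose $K$ so that $\ln L=\frac54\eta^2+o(1)$. For $1\le k\le d-1$ define
$$\omega_k=\eta/n^k,\qquad y_k(x)=\varepsilon_k\cos\omega_kx,$$
where $\varepsilon_1=n^{-b}$ and all other $\varepsilon_k=1$. Then $|y_k'|\le\varepsilon_k\omega_ke^{\eta\omega_k}\to0$ on the strip. So Lemma 3.1 applies.

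Write $\omega=\omega_{d-1}$. Then $R\omega^2=n\ln n$. The implied constants below depend only on $d$ once $n$ is large in terms of $b$.

**Case (b): harmonics.** Use the coordinates $c_k=y_k/\varepsilon_k$. Let $T_q$ and $U_q$ be the Chebyshev polynomials, with $U_{-1}=0$. Define
$$s_{d-1}=\sin\omega x,\qquad s_k=U_{n-1}(c_{k+1})\,s_{k+1}\quad(k<d-1).$$
Then $s_k=\sin\omega_kx$ on the curve. Each integer $m$ with $|m|\le n^{d-1}$ has an expansion $|m|\omega=\sum_km_k\omega_k$ with integers $0\le m_k\le n$. Put
$$H_m=\prod_k\big(T_{m_k}(c_k)+\mathrm i\operatorname{sgn}(m)\,U_{m_k-1}(c_k)\,s_k\big).$$
Then $H_0=1$. On the curve $H_m=e^{\mathrm im\omega x}$. Also $|\nabla H_m|\le n^{b+O(1)}$ there, since the Chebyshev factors and their derivatives are $n^{O(1)}$ on $[-1,1]$.

The functions
$$P_{d-1}=c_{d-1}-\cos\omega x,\qquad P_k=c_k-T_n(c_{k+1})\quad(k<d-1)$$
vanish on the curve. Their Jacobian in $c$ is unit triangular there with entries at most $n^2$. So each vector orthogonal to $\gamma'$ is a combination of the $\nabla P_k$. The coefficients are at most $n^{O(1)}$ times its length.

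The Chebyshev recurrence bounds $|T_q(c)|$ and $|U_q(c)|$ by $(1+2|c|)^q$. Each function $H\in\{H_m,P_kH_m\}$ has degree at most $n+1$ in $c_1$ and total degree $O(n)$ in $c$. Hence for $w\in\mathbb C^d$
$$|H(\mu_j+w)|\le n^{b(n+1)}(3+2|w|)^{O(n)}e^{d\omega|w|}\le e^{\eta^2+O(n\ln n)}e^{|w|^2/4R}.$$
So the integral in (2.1) gives $\|uH\|_R\le e^{\eta^2+O(n\ln n)}\|u\|_{2R}$. If $u$ has spectrum in $[-\omega,\omega]$ then (3.1) yields
$$\|uH\|_R\le e^{\eta^2+O(n\ln n)}\|u\|_{L^2}/\sqrt L.\tag{3.2}$$

**Case (b): the interpolant.** Split the spectrum of $g$ into intervals of length $\omega$ centered at the points $m\omega$. Integrate each piece. This gives $f=\sum_mf_m(x)e^{\mathrm im\omega x}$ with
$$\|f_0'\|_{L^2}\le\|g\|_{L^2},\qquad\|f_m\|_{L^2}\le2\|g\|_{L^2}/\omega\quad(m\ne0).$$
These functions have spectrum in $[-\omega/2,\omega/2]$. Put $F_0=\sum_mf_mH_m$. Then $F_0\circ\gamma=f$ and $E_1(F_0)\le n^{2b+O(1)}$.

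The residual $v_j-\nabla F_0(\mu_j)$ is orthogonal to $\gamma'(x_j)$. So it equals $\sum_ku_k(x_j)\nabla P_k(\mu_j)$ for functions $u_k$ with spectrum in $[-\eta,\eta]$ and $\|u_k\|_{L^2}^2\le n^{2b+O(1)}L$. Split $u_k=\sum_mu_{km}e^{\mathrm im\omega x}$ over the same intervals. Define
$$F=F_0+\sum_{k,m}u_{km}P_kH_m.$$
Then $F\circ\gamma=f$ and $\nabla F(\mu_j)=v_j$.

Inequality (3.1) gives $[f_0]\le e^{O(n\ln n)}$. Inequality (3.2) bounds each of the other $n^{O(1)}$ terms. Thus $[F]\le e^{\eta^2+O(n\ln n)}$. Fix $b$ so large that this is at most $e^{9\eta^2/8}=o(L)$. ∎

## 3.3 Conclusion

These chains turn added variance into a proportional speed-up. A longer fixed step cannot match this gain. The test function $F=e^{\mathrm ix}$ shows that $\lambda_{\max}(\mathcal I_c^{-1}\mathcal I_o)\ge1/e$ at $t=1$. So multiplying the noiseless EM step by more than $2e$ makes the fixed point unstable.

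# Chapter 4. The Limit of the Noise Benefit

This chapter proves the upper bound in the Dimension Law. It assumes nothing about the weights or the positions of the means.

**Theorem 4.1 [Noise Benefit Limit]:** *Every mixture in $\mathbb R^d$ satisfies*
$$S\le C_d\,(1+\ln\tau(t_1))^{2d-2}.$$

This suffices because $S>1$ implies $\tau(t_1)<\tau(t_0)$.

The proof converts interpolants at the noisy variance into interpolants at the noiseless variance. We first show that a good noisy rate limits the number of nearby means. This leaves room for a cutoff whose gradient vanishes at those means. A Chebyshev polynomial then folds the remaining values into a short interval.

Rescale so that $t_0=1$ and $t_1=R$. Write
$$\tau=\tau(R),\qquad\Lambda=1+\ln\tau,\qquad Q=\Lambda^{d-1}.$$
Theorem 2.2 settles the case $R\le C_*Q^2$. **So assume throughout that $R>C_*Q^2$.** The letter $C$ denotes constants that depend only on $d$. We fix the large constant $C_*=C_*(d)$ last. No $C$ depends on it.

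## 4.1 Interpolants for a Single Mean

Fix $v$. From now on $j$ runs over the indices with $v_j\ne0$. Formula (2.3) gives real entire functions $F_j$ with $\nabla F_j(\mu_i)=\delta_{ij}v_j$ and $\|F_j\|_R^2\le R\tau\alpha_j|v_j|^2$. Put $a_{ij}=R^{-1/2}\|F_j\|_{\mu_i,R}$. Then
$$\sum_{i,j}\alpha_ia_{ij}^2\le\tau\|v\|^2,\qquad a_{jj}\le\sqrt\tau\,|v_j|.\tag{4.1}$$

Let $M_j(q)$ be the maximum of $|\nabla F_j|$ on the complex ball $|z-\mu_j|^2\le Rq$. Inequality (2.2) shows that $M_j(q)e^{-3q}$ attains a maximum $W_j$ over $q\ge1$. Let $m_j$ be a maximizer. Then
$$|\nabla F_j(z)|\le W_j\,e^{3+3|z-\mu_j|^2/R}.\tag{4.2}$$
Apply (2.2) at $\mu_i$ to bound $M_j(m_j)$. This gives
$$W_j\le a_{ij}\,e^{1-m_j+2|\mu_i-\mu_j|^2/R}\qquad\text{for all }i.\tag{4.3}$$
Also $W_j\ge e^{-3}|v_j|$. So the case $i=j$ gives $m_j\le4\Lambda$.

## 4.2 Counting the Nearby Means

The next lemma is a dimension count in the spirit of the determinant method [3]. Interpolating polynomials are also a standard tool for mixtures [16].

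**Lemma 4.1 [Local Count]:** *Let $q\ge m_j$. At most $Cq(\Lambda+q)^{d-1}$ means lie within distance $\sqrt{Rq}$ of $\mu_j$.*

*Proof.* Call these means *nearby*, with the exception of $\mu_j$ itself. Let $z_*$ attain $M_j(m_j)$. Let $\mathbb D$ be the polydisc with center $z_*$ and radius $8\sqrt{Rq}$. The nearby means lie in the concentric polydisc with a quarter of that radius.

By (4.2) there is a linear combination $g$ of the first partial derivatives of $F_j$ with
$$\sup_{\mathbb D}|g|=1,\qquad|g(z_*)|\ge e^{-Cq}.$$
It vanishes at every nearby mean.

Work in the Hardy space of $\mathbb D$, where the rescaled monomials are orthonormal. Let $\Pi$ project onto the polynomials of total degree less than $n$. Cauchy–Schwarz gives at each nearby mean
$$|(u-\Pi u)(\mu_i)|\le C3^{-n}\|u\|.\tag{4.4}$$

The map $P\mapsto\Pi(gP)$ is a contraction on those polynomials. It is triangular with constant diagonal $g(z_*)$. So its determinant has modulus at least $e^{-Cqn^d}$. Hence the number $p$ of its singular values below $2^{-n}$ is at most $Cqn^{d-1}$. Let $\Pi_0$ project onto the corresponding $p$ left singular vectors.

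Each $u$ then has $(\Pi-\Pi_0)u=\Pi(gP)$ for some $P$ with $\|P\|\le2^n\|u\|$. Apply (4.4) to $u$ and to $gP$, and use $g(\mu_i)=0$:
$$|(u-\Pi_0u)(\mu_i)|\le C(2/3)^n\|u\|.$$

For each nearby $\mu_k$ take the minimal interpolant of the gradients $\delta_{ik}e_1$ at variance $R$. Its first partial derivative $\lambda_k$ satisfies $\lambda_k(\mu_i)=\delta_{ik}$. Inequality (2.2) gives $|\lambda_k(z)|\le\sqrt\tau\,e^{1+|z-\mu_k|^2/R}$. So $\|\lambda_k\|\le e^{C(\Lambda+q)}$.

Choose $n=\lceil C'(\Lambda+q)\rceil$ with $C'=C'(d)$ large. Then each entry of the matrix $(\Pi_0\lambda_k(\mu_i))$ differs from the corresponding entry of the identity by less than $1/(n^d+1)\le1/(p+1)$. Any principal submatrix of size $p+1$ would be invertible. But the matrix has rank at most $p$. So there are at most $p$ nearby means. ∎

## 4.3 Localizing an Interpolant

**Lemma 4.2 [Bump with Prescribed Zeros]:** *Let $r_0\ge1$. Suppose that a finite list of real numbers $\xi_k$ has at most $r^2/200$ terms in $[-r,r]$ for every $r\ge r_0$. Then some real entire function $B$ vanishes at every $\xi_k$, has $\int_{\mathbb R}B=1$, and obeys*
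$$|B(x+\mathrm iy)|\le\exp\big(C_0r_0^2-x^2/20+3y^2/20\big).$$
*The constant $C_0$ is absolute.*

*Proof.* Put $\zeta_k=\max(|\xi_k|,r_0)$ and sort these numbers. Then $\zeta_k^2\ge200k$. Define
$$P(z)=\prod_k\frac{\xi_k^4-z^4}{\zeta_k^4}.$$
The product formula for $\sinh$ gives $|P(z)|^2\le e^{2\pi|z|^2/200}\le e^{|z|^2/20}$.

The log-modulus of the $k$th factor has mean at least $-Cr_0^4/\zeta_k^4$ on $[0,r_0]$. This follows from local integrability of the logarithm if $|\xi_k|\le2r_0$. It follows from $\ln(1-s)\ge-2s$ for $0\le s\le1/16$ otherwise. So the mean of $\ln|P|$ is at least $-C\sum_k\min(1,r_0^4/k^2)\ge-Cr_0^2$.

Jensen's inequality gives $\int_{\mathbb R}P^2e^{-x^2/10}\,dx\ge e^{-Cr_0^2}$. Let $B$ be $P(z)^2e^{-z^2/10}$ divided by this integral. ∎

Define
$$\kappa_{ij}=\exp\big(-\tfrac12m_j-\tfrac12|\mu_i-\mu_j|^2/R\big).$$
Put $\epsilon=0$ if $d=1$ and $\epsilon=e^{-R/400}$ if $d\ge2$.

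**Lemma 4.3 [Localization]:** *There are entire functions $G_j$ such that for all $i$*
$$\|G_j\|_{\mu_i,1}\le C\kappa_{ij}a_{ij},\qquad|\nabla G_j(\mu_i)-\delta_{ij}v_j|\le C\epsilon\,\kappa_{ij}a_{ij}.$$

*Proof.* Translate so that $\mu_j=0$. Write $m=m_j$, $W=W_j$, and $F=F_j-F_j(0)$. Fix $\theta\in(0,1]$ with $dC_0\theta^2\le1/8$. Define four lengths:
$$r_0=\max(1,\theta\sqrt m),\qquad\ell=AQ\sqrt m,\qquad\rho=4\sqrt d\,\ell,\qquad r_1=\sqrt{Rm}.$$
The constant $A=A(d)$ is large. Taking $C_*$ large then ensures $\rho\le r_1/10$.

**The cutoff.** Let $J$ contain all the means if $d=1$. Let it contain the means of norm at most $r_1$ if $d\ge2$. Fix a coordinate $k$ and list the $k$th coordinates $\xi_i$ of the means in $J$. Lemma 4.1 and $m\le4\Lambda$ show that at most $CQr^2/R$ of them lie in $[-r,r]$ for each $r\ge r_1$.

The average over $a\in[\ell,2\ell]$ of
$$\sum_{|\xi_i|\le r_1}\frac2{r_0^2+(\xi_i-a)^2}$$
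is therefore at most $CQm/(\ell r_0)\le C/(A\theta)\le1/200$. Choose $a$ where the sum is at most $1/200$. Then $[a-r,a+r]$ contains at most $r^2/200$ terms when $r_0\le r\le r_1/2$. For larger $r$ this interval lies in $[-2r,2r]$. So it contains at most $4CQr^2/R\le r^2/200$ terms.

Lemma 4.2 gives a bump $B^+$ centered at $a$ that vanishes at every $\xi_i$. It likewise gives a bump $B^-$ centered in $[-2\ell,-\ell]$. Put
$$\chi_k(z)=\int_{-\infty}^z(B^--B^+).$$
Then $\chi_k(0)\ge1-Ce^{C_0r_0^2-\ell^2/20}\ge1/2$ because $\ell\ge Ar_0$. Define $\chi(z)=\prod_k\chi_k(z_k)/\chi_k(0)$. Then $\chi(0)=1$ and $\nabla\chi=0$ on $J$.

Write $z=x+\mathrm iy$ with $x,y\in\mathbb R^d$. Let $\Delta(x)$ be the distance from $x$ to the cube $[-2\ell,2\ell]^d$. The function $B^--B^+$ integrates to zero on every horizontal line. So we can integrate it from either end of that line. This gives
$$|\chi(z)|\le C\exp\big(m/8-\Delta(x)^2/20+3|y|^2/20\big).\tag{4.5}$$

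**The fold.** Put $V=We^{3+3m/100}$. Then (4.2) gives $|\nabla F|\le V$ for $|z|\le\rho$. Let $H=2\rho V$ and choose an odd integer $D\in[Q,3Q]$. Define the polynomial
$$\Psi(w)=\frac HD\sin\Big(D\arcsin\frac wH\Big)=\pm\frac HD\,T_D\Big(\frac wH\Big).$$
It has $\Psi'(0)=1$. Note that $D\le\rho$ and $H/D\le C\sqrt m\,V$.

Suppose first that $|z|\le\rho$. Then $|F(z)|\le H/2$. Also $|\operatorname{Im}F(z)|\le V|y|$ because $F$ is real on $\mathbb R^d$. The derivative of $\arcsin$ has modulus at most $2$ on the disc of radius $1/2$. So $|\Psi(F(z))|\le(H/D)e^{|y|}$.

Suppose next that $|z|>\rho$. Then $|F(z)|\le|z|Ve^{3|z|^2/R}$. The bound $|T_D(w)|\le(1+2|w|)^D$ gives
$$|\Psi(F(z))|\le(H/D)\exp\big(|z|+9|z|^2/C_*\big).$$
Here $|z|\le2(\Delta(x)+|y|)$ because the cube lies in the ball of radius $\rho/2$. Thus in both cases
$$|\Psi(F(z))|\le C\sqrt m\,V\exp\big((\Delta(x)^2+|y|^2)/40\big).\tag{4.6}$$

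**The estimates.** Put $G_j=\chi\cdot\Psi(F)$. The product rule gives $\nabla G_j(\mu_i)=\delta_{ij}v_j$ at every mean in $J$. Inequalities (4.5) and (4.6) give
$$|G_j(z)|\le CW\exp\big(m/4-\Delta(x)^2/40+|y|^2/5\big).$$
Let $\Delta_i=\Delta(\mu_i)$. Then $\Delta(x)^2\ge\Delta_i^2/2-|x-\mu_i|^2$. So the integral in (2.1) gives $\|G_j\|_{\mu_i,1}\le CWe^{m/4-\Delta_i^2/80}$.

The inequality $|\mu_i|\le\rho/2+\Delta_i$ implies $3|\mu_i|^2/R\le m/4+\Delta_i^2/400$. Combine this with (4.3):
$$\|G_j\|_{\mu_i,1}\le C\kappa_{ij}a_{ij}\,e^{-\Delta_i^2/100}.$$
This proves the first claim. A mean outside $J$ has $\Delta_i\ge r_1/2\ge\sqrt R/2$. So the second claim follows from $|\nabla G_j(\mu_i)|\le\|G_j\|_{\mu_i,1}$. ∎

## 4.4 Proof of the Noise Benefit Limit

*Proof of Theorem 4.1.* Fix $i$. Group the indices $j$ by the integer $q=\lceil m_j+|\mu_i-\mu_j|^2/R\rceil$. All means in group $q$ lie within $\sqrt{4Rq}$ of any one of its members. Lemma 4.1 applies at that member and bounds the group size by $Cq^dQ$. Hence
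$$\sum_j\kappa_{ij}^2\le CQ\sum_{q\ge1}q^de^{1-q}\le CQ.$$

Put $G=\sum_jG_j$. Lemma 4.3, Cauchy–Schwarz, and (4.1) give
$$\|G\|_1^2\le CQ\tau\|v\|^2,\qquad\sum_i\alpha_i|\nabla G(\mu_i)-v_i|^2\le C\epsilon^2Q\tau\|v\|^2.$$
The residual is zero if $d=1$. If $d\ge2$ then $R>C_*\Lambda^2$ and $Q\tau\le e^{d\Lambda}$. So the residual has norm at most $\|v\|/2$ once $C_*$ is large.

Repeat the construction on the residual and sum the geometric series. The result is an exact interpolant with squared norm at most $4CQ\tau\|v\|^2$ at variance $1$. Formula (2.3) gives $\tau(1)\le4CQ\,\tau(R)$.

So $S\le4CQ$ if $R>C_*Q^2$, and $S<C_*Q^2$ otherwise. ∎

## 4.5 Conclusion

The exponent $2d-2$ matches that of the chains in Chapter 3. On the line $Q=1$. So one absolute constant bounds the speed-up for every univariate mixture.

# Chapter 5. Conclusion and Future Directions

## 5.1 Conclusion

More overlap does not always mean slower EM convergence. Noise can reduce the complete information by a large factor while it leaves the weakest observed information almost unchanged. The dimension controls how large that factor can be. Estimating the weights removes the effect.

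These results concern the local rate in the large-sample limit. The extremal chains have very many components. The noise also lowers the accuracy of well-determined directions even when it spares the worst one. So the theorems establish a possible effect and its limit rather than a general-purpose accelerator.

## 5.2 Future Work

The Dimension Law leaves a gap of $(\ln\ln\tau_0)^{2d-2}$. The best constant on the line also remains open. We proved that it is finite and at least $4$. The heuristic in §3.1 suggests that it equals $4$. A further question is whether unequal covariances can restore a benefit when EM estimates the weights.
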